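# Discounting and the Levels of Thinning and Harvesting in Stochastic Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how the optimal thinning and harvesting levels of a stochastic Faustmann rotation respond to the discount rate. The model is that of Helmes and Stockbridge, extended to any fixed cycle of operations. The stand follows a one-dimensional diffusion between operations, and each operation pays a non-decreasing function of the size and restarts the stand independently of the past. When there is thinning, any one level can rise with the discount rate. It is shown that the levels cannot all rise, without any concavity or threshold assumption. For differentiable payoffs and levels above the restart sizes, some level falls strictly, so the levels identify the rate. This is the only restriction between two rates: for any growth dynamics in the class, two vectors of levels above the restart sizes are optimal for some continuously differentiable payoffs if and only if at least one level falls. For finitely many rates, deterministic restarts and suitably chosen dynamics, one decreasing level is compatible with arbitrary sequences of distinct values for all the others.

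**Keywords.** stochastic forest models, Faustmann, thinning, discount rate, comparative statics, reswitching, optimal stopping.

## 1 Introduction

Let $X$ be the size of a forest stand that is managed in a repeating cycle of $n$ stages. During stage $i$ it satisfies

$$dX(t)=\mu_i(X(t))\,dt+\sigma_i(X(t))\,dW(t). \tag{1.1}$$

The manager ends the stage with an operation, which is a thinning for $i<n$ and a harvest with replanting for $i=n$. Performed at size $x$, the operation pays $g_i(x)$, and stage $i+1$ then begins at a size with distribution $\pi_{i+1}$. Stage indices are read modulo $n$. Suppose the $k$th operation occurs at time $T_k$, in stage $i_k$ and at size $Z_k$. For a discount rate $\alpha>0$, the objective is to maximize

$$\limsup_{N\to\infty}E\Big[\sum_{k=1}^N e^{-\alpha T_k}g_{i_k}(Z_k)\Big]. \tag{1.2}$$

Throughout, a discounted term is zero when its time is infinite. Let $V_i(\alpha)$ denote the optimal value at the start of stage $i$.

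The case $n=2$, $\pi_1=\delta_{x_{new}}$ is the model of Helmes and Stockbridge [8]. They obtain a thinning level $u$ and a harvesting level $v$ from the problem

$$\max_{u\ge x_{new},\ v\ge x_{max}}\ \frac{g_1(u)\psi_2(v)+g_2(v)}{\psi_1(u)\psi_2(v)-1}. \tag{1.3}$$

Here $x_{max}$ is the largest size after thinning, and the $\psi_i$ are increasing eigenfunctions, normalized as in Section 1.1.

The presence of two levels raises a question: *can a more impatient owner let the stand grow larger both before thinning and before harvesting?* A higher rate makes it more costly to delay a payoff. It also lowers the value of the later stages, which makes it less costly to delay them. In any one stage either effect can prevail.

We show that the answer is nevertheless no, for every $n$ (Theorem 3.3). Every response to a change of rate in which some level falls does occur, whatever the dynamics (Theorem 4.2). The reason for the restriction is that the differences $V_i-V_{i+1}$ sum to zero, while the $i$th difference must increase whenever the rate and the $i$th level both rise. Theorem 4.3 gives a converse for any finite set of rates when these differences have an additive form.

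The rotation problem goes back to Faustmann [7]. For deterministic growth without thinning, it is classical that a higher rate shortens the rotation. Willassen [18], Sødal [15] and Alvarez [2] solve harvest-only rotation problems for diffusions. Alvarez and Hening [3] show, under shape assumptions, that discounting lowers the barrier in a singular harvesting problem. Helmes, Stockbridge and Zhu [9] analyze the sensitivity of a long-term average impulse problem to its price, fixed cost and subsidy. Quah and Strulovici [13] give general conditions under which a more patient agent stops later. That comparison keeps the reward for stopping fixed, whereas in a rotation the reward includes a value that changes with the rate.

With thinning, earlier findings depend on the model. Loisel [12] finds that discounting advances both the thinnings and the harvest when growth is deterministic and the number of thinnings and the final density are fixed. Tahvonen and Rämö [17] find, in a numerical size-structured model, that the rotation can lengthen. Thus the possibility of a reversed response is known. The contribution here is the general limit on such reversals, together with its converse.

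Several tools are borrowed. The reduction of the rotation to stopping problems with shifted payoffs follows [8], and the verification in Lemma 3.2 is in the manner of Beibel and Lerche [4]. The counting of sign changes is in the tradition of total positivity [10]. The construction of payoffs from a lower envelope adapts the device of Afriat [1].

Section 2 compares two single-stage problems having different rates and different terminal bonuses. Section 3 applies this comparison around the cycle and gives an explicit example. Section 4 contains the converse results. Three technical arguments are placed in the appendices.

### 1.1 Detailed Formulation

The coefficients $\mu_i$ and $\sigma_i>0$ are continuous on $(0,\infty)$. The boundary $\infty$ is natural. The boundary $0$ is natural, entrance or exit, and in the last case it is an absorbing state. Write $A_if=\mu_if'+\frac12\sigma_i^2f''$.

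Each $\pi_i$ has compact support in $(0,\infty)$, with least point $a_i$ and greatest point $b_i$. Each restart size is independent of everything that precedes it. The times $T_1\le T_2\le\cdots$ are arbitrary stopping times and may be infinite.

Let $\psi_{i,\alpha}$ be the increasing fundamental solution of $A_if=\alpha f$, normalized by
$$\langle\psi_{i,\alpha},\pi_i\rangle:=\int\psi_{i,\alpha}\,d\pi_i=1.$$
It tends to $\infty$ at $\infty$. The hitting time $\tau_z$ of a point $z\ge x$ satisfies $E_x[e^{-\alpha\tau_z}]=\psi_{i,\alpha}(x)/\psi_{i,\alpha}(z)$; see [5, II.1.10]. Subscripts are dropped when no confusion can arise.

**Condition 1.1** *At each rate $\alpha$ under consideration:*

(a) *each $g_i$ is continuous and non-decreasing on $[0,\infty)$;*

(b) $\sum_i g_i(b_i)<0$;

(c) *$g_i(x)/\psi_{i,\alpha}(x)\to0$ as $x\to\infty$, for each $i$; and*

(d) *$V_i(\alpha)>0$ for each $i$.*

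Part (b) makes an instantaneous cycle unprofitable, and (d) makes the forest worth managing. The payoff hypotheses of [8] imply all four parts.

## 2 Wicksell Single-Stage Comparison

Fix one stage and omit its index. Let $g$ satisfy Condition 1.1(a,c), and let $c\ge0$ be a terminal bonus such that $g+c$ is positive somewhere. Define

$$U(x)=\sup_\tau E_x\big[e^{-\alpha\tau}(g(X(\tau))+c)\big],\qquad \Gamma=\{x:U(x)=g(x)+c\}. \tag{2.1}$$

Then $U>0$ on $(0,\infty)$. We use the following standard facts; see [6] and [11, Theorems 9, 12 and 13], applied to the reward $(g+c)^+$.

- **(S1)** The function $U$ is finite and continuous, and the entrance time $\tau_\Gamma$ is optimal. For every stopping time $T$, $U(x)\ge E_x[e^{-\alpha T}U(X(T))]$, with equality if $T\le\tau_\Gamma$.
- **(S2)** On $(0,\infty)\setminus\Gamma$, the function $U$ is $C^2$ and $AU=\alpha U$. At every $x>0$ its one-sided derivatives exist and satisfy $U'(x+)\le U'(x-)$.

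The function $U$ is non-decreasing. Indeed, for $x<z$ and $T=\tau_\Gamma\wedge\tau_z$, the monotonicity of $g$ gives $U(X(T))\le U(z)$, and (S1) applies.

It follows that $\Gamma$ is unbounded. If it missed $[z,\infty)$, then $U(x)=U(z)E_x[e^{-\alpha\tau_z}]<U(z)$ for $x>z$. We may therefore define the *level*
$$u=\min\big(\Gamma\cap[b,\infty)\big).$$

Now take a rate $\beta>\alpha$ and a second bonus $\hat c$ satisfying the same assumptions, and mark the corresponding objects with hats. No order between $c$ and $\hat c$ is assumed. Put

$$h=(\hat U-\hat c)-(U-c). \tag{2.2}$$

Both $U-c$ and $\hat U-\hat c$ dominate $g$. Hence $\{h>0\}$ is disjoint from $\hat\Gamma$, and $\{h<0\}$ is disjoint from $\Gamma$. A zero of $h$ belongs to both sets or to neither.

**Lemma 2.1** *Let $z>0$. If $h(z)>0$, then $h\ge0$ on $(0,z]$ and $h>0$ on $(0,z]\setminus\Gamma$. If $h(z)<0$, then $h\le0$ on $[z,\infty)$ and $h<0$ on $[z,\infty)\setminus\Gamma$.*

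*Proof.* Define the non-decreasing function
$$q=(\beta-\alpha)U+\beta(\hat c-c).$$
Apply (S1) at $T\wedge s$ and integrate against $(\beta-\alpha)e^{-(\beta-\alpha)s}ds$. This yields
$$U(x)\ge E_x\Big[e^{-\beta T}U(X(T))+(\beta-\alpha)\int_0^Te^{-\beta t}U(X(t))\,dt\Big],$$
with equality if $T\le\tau_\Gamma$. Combine this with (S1) for $\hat U$ and with $1=e^{-\beta T}+\beta\int_0^Te^{-\beta t}dt$. For $T\le\tau_{\hat\Gamma}$, we obtain

$$h(x)\le E_x\Big[e^{-\beta T}h(X(T))-\int_0^Te^{-\beta t}q(X(t))\,dt\Big]. \tag{2.3}$$

The reverse inequality holds for $T\le\tau_\Gamma$.

Let $T$ be the exit time from a component of $\{h>0\}$ or of $\{h<0\}$. Then $h(X(T))=0$ when $T<\infty$, and the appropriate inequality shows that

$$\begin{gathered}q<0\ \text{ somewhere in each component of }\{h>0\},\\ q>0\ \text{ somewhere in each component of }\{h<0\}.\end{gathered} \tag{2.4}$$

Since $q$ is non-decreasing, every component of the first kind lies to the left of every component of the second. This proves the weak inequalities.

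Now suppose $h(z)>0$, $0<x<z$, $x\notin\Gamma$ and $h(x)=0$. Then $x$ lies to the left of the component containing $z$, so $q(x)<0$ by (2.4). Also $x\notin\hat\Gamma$. Away from $\Gamma\cup\hat\Gamma$, (S2) gives

$$Ah-\beta h=q. \tag{2.5}$$

But $h$ has a local minimum of value zero at $x$, so the left side of (2.5) is nonnegative there. This is a contradiction. The case $h(z)<0$ is the same, with a local maximum. $\square$

**Theorem 2.2** *Suppose that either $\hat u>u$, or $\hat u=u>b$ and $g$ is differentiable at $u$. Then*
$$\langle\hat U,\pi\rangle-\hat c>\langle U,\pi\rangle-c.$$

*Proof.* It suffices to find $z\in[b,u]$ with $h(z)>0$. In that case either $z=b$ or $b\notin\Gamma$, so Lemma 2.1 gives $h\ge0$ on $(0,b]$ and $h(b)>0$. Since $b$ is in the support of $\pi$, it follows that $\langle h,\pi\rangle>0$.

If $\hat u>u$, then $u\in\Gamma\setminus\hat\Gamma$, and we take $z=u$.

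Suppose $\hat u=u>b$. As $U-c$ touches $g$ from above at $u$, (S2) gives
$$U'(u-)\le g'(u)\le U'(u+)\le U'(u-).$$
The same holds for $\hat U$, so $h(u)=h'(u-)=0$. Equation (2.5) holds on $(b,u)$, and variation of constants gives
$$h(x)=\int_x^uK(x,t)q(t)\,dt,\qquad b<x<u.$$
Here $K(x,t)$ is a positive multiple of $\varphi_\beta(x)\psi_\beta(t)-\psi_\beta(x)\varphi_\beta(t)$, where $\varphi_\beta$ is the decreasing fundamental solution. In particular, $K(x,t)>0$ for $x<t$.

On $(b,u)$ we have $AU=\alpha U>0$, so $U$ is constant on no subinterval and $q$ is strictly increasing. If $q(u)\le0$, then $h<0$ on $(b,u)$. The component of $\{h<0\}$ containing this interval would lie to the left of $u$, where $q\le0$, contrary to (2.4). Hence $q(u)>0$, and $h(z)>0$ for $z$ just below $u$. $\square$

## 3 Faustmann Rotation Problem

### 3.1 Reduction to Single-Stage Problems

For $c\ge0$, let $\Phi_i(c)=\langle U,\pi_i\rangle$, where $U$ is given by (2.1) for stage $i$. Let $\Gamma_i(\alpha)$ and $u_i(\alpha)$ denote the stopping set and the level for the bonus $c=V_{i+1}(\alpha)$. The next result is proved in Appendix A.

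**Proposition 3.1** *Under Condition 1.1(a–c), the values $V_i(\alpha)$ are finite and form the least nonnegative solution of*
$$V_i=\Phi_i(V_{i+1}),\qquad i=1,\dots,n.$$
*For some $i$, the support of $\pi_i$ is not contained in $\Gamma_i(\alpha)$. If (d) also holds, it is optimal to end each stage $i$ on entering $\Gamma_i(\alpha)$.*

Thus $u_i(\alpha)$ is the first size, at or above the restart sizes, at which operation $i$ is optimal. The following lemma identifies these levels in examples.

**Lemma 3.2** *Assume Condition 1.1(a–c). Suppose that numbers $c_i>0$ and $u_i>b_i$ satisfy*

$$g_i+c_{i+1}\le c_i\psi_{i,\alpha}\ \text{ on }(0,\infty),\quad\text{with equality exactly at }u_i, \tag{3.1}$$

*for every $i$. Then $V_i(\alpha)=c_i$ and $u_i(\alpha)=u_i$. It is optimal to end each stage $i$ on hitting $u_i$.*

*Proof.* With bonus $c_{i+1}$, the function $U$ is at most the excessive function $c_i\psi_i$. Stopping at $u_i$ gives equality on $(0,u_i]$. Hence $c_i=\Phi_i(c_{i+1})$, so $V_i\le c_i$, and $u_i$ is the only stopping point in $(0,u_i]$.

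Now iterate the identities $c_i=(g_i(u_i)+c_{i+1})/\psi_i(u_i)$. Since $\psi_i(u_i)>1$, the stated policy earns $c_i$. $\square$

### 3.2 The Effect of a Higher Discount Rate

Define $I_i(\alpha)=V_i(\alpha)-V_{i+1}(\alpha)$. Because the stages form a cycle,

$$\sum_{i=1}^nI_i(\alpha)=0. \tag{3.2}$$

**Theorem 3.3** *Assume Condition 1.1 at the rates $\alpha<\beta$.*

(a) *If $u_i(\beta)>u_i(\alpha)$, then $I_i(\beta)>I_i(\alpha)$. Consequently $u_i(\beta)\le u_i(\alpha)$ for at least one $i$.*

(b) *Suppose that, for every $i$, $u_i(\alpha)>b_i$ and $g_i$ is differentiable at $u_i(\alpha)$. Then $u_i(\beta)<u_i(\alpha)$ for at least one $i$.*

(c) *There are stages $i$ and $l$ such that*
$$\Gamma_i(\alpha)\cap[b_i,\infty)\subset\Gamma_i(\beta),\qquad \Gamma_l(\beta)\cap(0,a_l]\subset\Gamma_l(\alpha).$$

*Proof.* Apply Section 2 to stage $i$ with $c=V_{i+1}(\alpha)$ and $\hat c=V_{i+1}(\beta)$. Condition 1.1(d) ensures that both shifted payoffs are positive somewhere. By Proposition 3.1 and (3.2), the functions (2.2) satisfy

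$$\langle h_i,\pi_i\rangle=I_i(\beta)-I_i(\alpha),\qquad\sum_i\langle h_i,\pi_i\rangle=0. \tag{3.3}$$

Theorem 2.2 now gives (a). If (b) failed, Theorem 2.2 would make every term of the sum positive.

For (c), suppose that each $h_i$ is positive at some point of $[b_i,\infty)$. By Lemma 2.1, $h_i$ is nonnegative on the support of $\pi_i$ and positive at each point of that support outside $\Gamma_i(\alpha)$. Such a point exists for some $i$ by Proposition 3.1, which contradicts (3.3).

Hence $h_i\le0$ on $[b_i,\infty)$ for some $i$, and the first inclusion follows. In the same way, the second half of Lemma 2.1 gives a stage $l$ with $h_l\ge0$ on $(0,a_l]$. This is the second inclusion. $\square$

For $n=1$, part (c) says that a higher rate can only enlarge the set of sizes above the restart sizes at which the stand is harvested. It can only shrink the set of sizes below them at which a failing stand is cleared.

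**Corollary 3.4** *Let the payoffs be differentiable. On the set of rates at which Condition 1.1 holds and $u_i(\alpha)>b_i$ for all $i$, the map $\alpha\mapsto(u_1(\alpha),\dots,u_n(\alpha))$ is injective.*

In the language of capital theory [14], there is no reswitching: a vector of levels that is abandoned as the rate increases never returns. That smooth substitution excludes reswitching is known for deterministic production models; see Starrett [16].

### 3.3 Example

Let $n=2$ and $\pi_1=\pi_2=\delta_1$. In both stages take $\mu_i(x)=0.01x$ and $\sigma_i(x)=0.1x$. Then $\psi(x)=x^2$ at the rate $0.03$, and $\psi(x)=x^3$ at the rate $0.06$. Choose the affine payoffs
$$g_1(x)=48x-85,\qquad g_2(x)=252x-340.$$
Lemma 3.2 applies at both rates, because
$$\begin{aligned}16x^2-g_1(x)-49&=4(2x-3)^2, &\quad 49x^2-g_2(x)-16&=(7x-18)^2,\\ 4x^3-g_1(x)-21&=4(x-2)^2(x+4), &\quad 21x^3-g_2(x)-4&=21(x-2)^2(x+4).\end{aligned}$$
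Since $\ln X$ has drift $1/200$, the mean length of a rotation is $200\ln(u_1u_2)$.

| $\alpha$ | thinning level $u_1$ | harvesting level $u_2$ | $V_1$ | $V_2$ | mean rotation |
|---|---|---|---|---|---|
| 0.03 | 3/2 | 18/7 | 16 | 49 | 270.0 |
| 0.06 | 2 | 2 | 4 | 21 | 277.3 |

Table 1: Optimal levels and values at two discount rates.

Doubling the rate raises the thinning level and lengthens the mean rotation. If the two payoffs are interchanged, the harvesting level rises and the thinning level falls.

**Remark 3.5** General stopping sets are needed, because the hypotheses of [8] alone do not make (1.3) the value over all stopping times. Use the dynamics above with $\alpha=0.03$ and
$$g_1(x)=g_2(x)=\max\{x-\tfrac54,-\tfrac18\}.$$
On $[1,\infty)$ we have $g_i(x)+\frac14\le x^2/4$, with equality at $2$, so (1.3) equals $\frac14$. At $x=\frac12$ this inequality is strictly reversed. Ending the first stage on leaving $(\frac12,2)$, and using the level $2$ afterwards, therefore earns more than $\frac14$.

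**Remark 3.6** Under the hypotheses of [8], the maximizers of (1.3) cannot both rise either, whether or not they are optimal among all policies. Let $(u_1,u_2)$ be any maximizer, let $c_1$ be the maximum, and put $c_2=(g_2(u_2)+c_1)/\psi_2(u_2)$. Rearranging (1.3) gives $g_i+c_{i+1}\le c_i\psi_i$ on $[b_i,\infty)$, with equality at $u_i$. Both constants are positive.

Using hats for the rate $\beta$, put
$$H_i=\hat c_i\hat\psi_i-c_i\psi_i-\hat c_{i+1}+c_{i+1}.$$
Then $H_i(u_i)\ge0\ge H_i(\hat u_i)$. By Lemma B.1, $H_i'$ has at most one zero, at which it passes from negative to positive. So $\hat u_i>u_i$ forces $H_i$ to decrease strictly on $(0,u_i]$. This gives $\langle H_i,\pi_i\rangle\ge0$, with strict inequality unless $\pi_i=\delta_{u_i}$.

The exception cannot occur in both stages, since the denominator in (1.3) would vanish. As the two integrals sum to zero, the claim follows.

## 4 Attainable Responses of the Levels

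Call the payoffs *regular* if each $g_i$ is bounded, $C^1$, non-decreasing, negative on $[0,b_i]$ and positive near $\infty$. Regular payoffs satisfy Condition 1.1 at every rate. For $n=2$ they also satisfy the hypotheses of [8].

### 4.1 Two Discount Rates

**Lemma 4.1** *Let rates $\alpha_j$, levels $u_i^j>b_i$ and numbers $c_i^j>0$ be given, for $j=1,\dots,M$. Put*
$$F_i^j=c_i^j\psi_{i,\alpha_j}-c_{i+1}^j,\qquad G_i=\min_jF_i^j.$$
*Suppose that $G_i$ is $C^1$ near each $u_i^j$, and that $F_i^k(u_i^j)=G_i(u_i^j)$ holds exactly when $u_i^k=u_i^j$. Then there are regular payoffs for which $u_i(\alpha_j)=u_i^j$ for all $i,j$, and acting on hitting these levels is optimal.*

*Proof.* The function $G_i$ is continuous, strictly increasing, bounded below and unbounded above. Its derivative at $u_i^j$ equals that of $F_i^j$, so it is positive.

On small disjoint intervals around the distinct points $u_i^j$, set $g_i(x)=G_i(x)-(x-u_i^j)^2$. Join these pieces by non-decreasing $C^1$ arcs lying strictly below $G_i$. Each arc can be kept nearly flat until just before the next piece. Extend in the same way to a negative constant on $[0,b_i]$ and a positive constant near $\infty$.

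Then $g_i\le F_i^j$, with equality only at $u_i^j$. Lemma 3.2 applies at each rate. $\square$

**Theorem 4.2** *Fix any dynamics and restart distributions as in Section 1.1, any rates $\alpha<\beta$, and any levels $u_i,\hat u_i>b_i$. The following are equivalent.*

(a) *There are $C^1$ payoffs, satisfying Condition 1.1 at both rates, for which $u_i(\alpha)=u_i$ and $u_i(\beta)=\hat u_i$ for all $i$.*

(b) *$\hat u_i<u_i$ for at least one $i$.*

*When these hold, the payoffs may be chosen regular.*

*Proof.* Theorem 3.3(b) shows that (a) implies (b).

For the converse, write $\psi_i=\psi_{i,\alpha}$ and $\hat\psi_i=\psi_{i,\beta}$. We seek values of the form $c_i=(1+\lambda_i)D_i$ and $\hat c_i=\lambda_iD_i$, with $\lambda_i,D_i>0$. The functions of Lemma 4.1 then satisfy $F_i-\hat F_i=D_i(R_i-\rho_i)$, where
$$R_i=(1+\lambda_i)\psi_i-\lambda_i\hat\psi_i,\qquad\rho_i=D_{i+1}/D_i.$$
It therefore suffices to find positive $\lambda_i$ and $\rho_i$ such that $\prod_i\rho_i=1$ and

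$$\begin{cases}R_i(u_i)<\rho_i<R_i(\hat u_i)&\text{if }\hat u_i\ne u_i,\\ R_i(u_i)=\rho_i=\max R_i&\text{if }\hat u_i=u_i.\end{cases} \tag{4.1}$$

First consider a stage with $\hat u_i\ge u_i$. By Lemma B.1, $\hat\psi_i'/\psi_i'$ is strictly increasing and exceeds $1$ at $\hat u_i$. We can thus choose $\lambda_i>0$ with $R_i'(\hat u_i)=0$. Then $R_i$ increases strictly up to $\hat u_i$ and decreases afterwards. Hence (4.1) holds with
$$\rho_i=\tfrac12\big(R_i(u_i)+R_i(\hat u_i)\big)>\langle R_i,\pi_i\rangle=1.$$

Next consider a stage with $\hat u_i<u_i$. We claim that *every* $\rho_i\in(0,1]$ can be used. For $x>b_i$, the difference $R_i(x)-\rho_i$ has the sign of $\Lambda(x)-\lambda_i$, where
$$\Lambda=\frac{\psi_i-\rho_i}{\hat\psi_i-\psi_i}=\rho_i\Big(\frac{\hat\psi_i-1}{\psi_i-1}-1\Big)^{-1}+(1-\rho_i)\Big(\frac{\hat\psi_i}{\psi_i}-1\Big)^{-1}.$$
By Lemma B.1, $\Lambda$ is positive and strictly decreasing on $(b_i,\infty)$. Any $\lambda_i\in(\Lambda(u_i),\Lambda(\hat u_i))$ gives (4.1), which proves the claim.

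By (b), at least one stage is of the second kind. Put $\rho_i=1$ at all but one such stage. At the remaining stage, let $\rho_i\in(0,1]$ be the reciprocal of the product of all the other factors. $\square$

In particular, the theorem applies to the mean-reverting dynamics used in [8].

### 4.2 Many Discount Rates

Theorem 3.3(a) and (3.2) give a necessary condition on any list of rates and levels. There must be numbers $I_i$, summing to zero at each rate, such that $I_i$ increases whenever the rate and the $i$th level both increase. The next theorem gives sufficiency when these numbers can be taken in the additive form $w_i(u_i)+\alpha/n$. Its proof is in Appendix C.

**Theorem 4.3** *Let $\pi_i=\delta_{x_i}$ and $0<\alpha_1<\dots<\alpha_M$. For each $i$, let $u_i^1,\dots,u_i^M$ be distinct numbers greater than $x_i$. Suppose there are strictly increasing functions $w_i$ such that*

$$\sum_{i=1}^nw_i(u_i^j)=-\alpha_j,\qquad j=1,\dots,M. \tag{4.2}$$

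*Then there are dynamics as in Section 1.1 and regular payoffs, neither depending on $j$, for which $u_i(\alpha_j)=u_i^j$ for all $i$ and $j$. Acting on hitting these levels is optimal.*

**Corollary 4.4** *Let $\pi_i=\delta_{x_i}$, and let the proposed levels in each stage be distinct and greater than $x_i$.*

(a) *Given any rates $\alpha_1<\dots<\alpha_M$, let the levels of one stage decrease in $j$, and let those of all other stages be arbitrary. Then some model has these optimal levels at these rates.*

(b) *Three vectors $u^1,u^2,u^3$ are the optimal levels of some model at some rates $\alpha_1<\alpha_2<\alpha_3$ if and only if, for each $j<k$, at least one coordinate falls from $u^j$ to $u^k$.*

*Proof.* For (a), let $l$ be the decreasing stage, and take $w_i(x)=\varepsilon x$ for $i\ne l$. For small $\varepsilon>0$, the values $w_l(u_l^j)$ determined by (4.2) decrease in $j$. They therefore extend to a strictly increasing function.

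In (b), necessity is Theorem 3.3(a). For sufficiency, put $S_j=\sum_iw_i(u_i^j)$ and consider the vector $(S_1-S_2,\,S_2-S_3)$. A unit step in one $w_i$, placed between the two levels of a falling pair, makes the following contribution to this vector:

- for a fall from $u^1$ to $u^3$, either $(1,0)$ or $(0,1)$;
- for a fall from $u^2$ to $u^3$, a vector $(p,1)$ with $p\ge-1$;
- for a fall from $u^1$ to $u^2$, a vector $(1,p')$ with $p'\ge-1$.

Twice the first step, plus the appropriate one of the other two, makes both differences positive. Add $\varepsilon x$ to each $w_i$, and subtract a large constant from $w_1$. The numbers $\alpha_j=-S_j$ are then positive and increasing, and Theorem 4.3 applies. $\square$

Thus, with a single thinning, either level can change direction any finite number of times as the rate increases.

**Remark 4.5** Part (b) does not extend to four rates when $n=4$. Suppose that in the four stages the indices $j$, listed in order of increasing level, are
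$$(1,3,2,4),\quad(1,4,2,3),\quad(2,3,1,4),\quad(2,4,1,3).$$
Every pair $j<k$ has a falling coordinate. Yet Theorem 3.3(a) gives $I_i(\alpha_1)+I_i(\alpha_2)<I_i(\alpha_3)+I_i(\alpha_4)$ in every stage, contrary to (3.2).

## 5 Concluding Remarks

Once thinning is part of the cycle, the classical effect of discounting is a property of the levels taken together. No particular operation need move to a smaller size, and the mean rotation need not shorten, but the levels cannot all rise. For two rates, smooth payoffs and levels above the restart sizes, Theorem 4.2 describes the possible responses exactly.

For many rates, the necessary condition of Section 4.2 and the sufficient condition (4.2) differ by a requirement of additivity. An exact characterization is not obtained here. The diffusions used for Theorem 4.3 are very slow just below the restart size and very fast above it. They show what the hypotheses allow, and are not proposed as realistic growth laws.

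The argument relies on the assumption, taken from [8], that the size after an operation is independent of the size before it. This is what makes the bonus in each stage a constant. No claim is made for models in which the thinned stand retains information about its earlier size.

## Appendix A Proof of Proposition 3.1

Let $V_i^{(N)}$ be the optimal value when at most $N$ operations are allowed. The strong Markov property and the independence of the restarts give
$$V_i^{(0)}=0,\qquad V_i^{(N)}=\Phi_i\big(V_{i+1}^{(N-1)}\big).$$
By (1.2), $V_i^{(N)}\uparrow V_i$. Each $\Phi_i$ is non-decreasing and $1$-Lipschitz. The first assertion therefore follows once we find numbers $c_i\ge0$ with $\Phi_i(c_{i+1})\le c_i$.

By Condition 1.1(b), there are numbers $e_i>g_i(b_i)$ with $\sum_ie_i=0$. Choose $z_i>b_i$ such that $g_i<e_i$ on $[0,z_i]$. Let $\chi_i\ge0$ be a $C^2$ function that vanishes on $[0,b_i]$ and equals $C\psi_i$ on $[z_i,\infty)$. By Condition 1.1(c), we may take $C$ so large that $g_i-e_i\le\chi_i$ everywhere.

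The function $A_i\chi_i-\alpha\chi_i$ is bounded. By Itô's formula, $e^{-\alpha t}(c+\chi_i(X(t)))$ is thus a nonnegative supermartingale for all large $c$. Choose large $c_i$ with $c_i-c_{i+1}=e_i$. Then $g_i+c_{i+1}\le c_i+\chi_i$, and hence
$$\Phi_i(c_{i+1})\le\langle c_i+\chi_i,\pi_i\rangle=c_i.$$

If every $\pi_i$ were supported in $\Gamma_i$, then $V_i-V_{i+1}=\langle g_i,\pi_i\rangle\le g_i(b_i)$ for all $i$. Summation would contradict Condition 1.1(b). This proves the second assertion.

Finally, under the entrance-time policy, (S1) shows that $V_i$ is the expected sum of the first $N$ discounted payoffs plus $V_{i+N}E[e^{-\alpha T_N}]$. The cycle lengths are independent and identically distributed. They are not almost surely zero, by the second assertion and because the sets $\Gamma_i$ are closed. The remainder therefore tends to zero. $\square$

## Appendix B Ratios of Eigenfunctions

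**Lemma B.1** *Fix a stage and rates $\alpha<\beta$. The ratios $\psi_\beta/\psi_\alpha$ and $\psi_\beta'/\psi_\alpha'$ are strictly increasing on $(0,\infty)$. On $(b,\infty)$, the ratio $(\psi_\beta-1)/(\psi_\alpha-1)$ is strictly increasing, and*
$$1<\frac{\psi_\beta}{\psi_\alpha}<\frac{\psi_\beta-1}{\psi_\alpha-1}<\frac{\psi_\beta'}{\psi_\alpha'}.$$

*Proof.* The assertions are unaffected by passing to natural scale. There $\psi_\alpha''=\alpha m\psi_\alpha$ for a continuous $m>0$, and $\psi_\alpha'>0$. The hitting-time formula gives
$$\frac{\psi_\alpha'(x)}{\psi_\alpha(x)}=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}E_{x-\varepsilon}\big[1-e^{-\alpha\tau_x}\big].$$
This quantity is non-decreasing in $\alpha$, and its quotient by $\alpha$ is non-increasing. Hence both
$$P=\psi_\beta'\psi_\alpha-\psi_\beta\psi_\alpha'\qquad\text{and}\qquad Q=\beta\psi_\beta\psi_\alpha'-\alpha\psi_\alpha\psi_\beta'$$
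are nonnegative. Moreover,
$$P'=(\beta-\alpha)m\psi_\alpha\psi_\beta>0,\qquad Q'=(\beta-\alpha)\psi_\alpha'\psi_\beta'>0.$$
As the interval is open, $P$ and $Q$ are strictly positive. The first assertion follows from $(\psi_\beta/\psi_\alpha)'=P/\psi_\alpha^2$ and $(\psi_\beta'/\psi_\alpha')'=mQ/(\psi_\alpha')^2$.

Return to the original scale, and let $x>b$. The normalization gives $\psi_\beta(x)>\psi_\alpha(x)>1$, which proves the first two inequalities. For either rate,
$$\psi(x)-1=\int_a^x\psi'(t)\,\pi([a,t])\,dt.$$
Thus $(\psi_\beta(x)-1)/(\psi_\alpha(x)-1)$ is a weighted average of $\psi_\beta'/\psi_\alpha'$ over $(a,x)$. This gives the last inequality, which is equivalent to the positivity of the derivative of $(\psi_\beta-1)/(\psi_\alpha-1)$. $\square$

## Appendix C Proof of Theorem 4.3

Rescale each stage so that $x_i=1$. Take any diffusion as in Section 1.1, and use its natural scale $s$, with the restart at $s=0$. Its eigenvalue equation is $\psi''=\alpha m\psi$. For each stage we shall replace $m$, on a compact set only, so that it remains continuous and positive. This is a time change and does not alter the boundary classification.

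Let $s_i^j>0$ be the prescribed levels in this scale. Let $s_*$ and $s^*$ be the least and the greatest of them.

*Step 1: a configuration of lines.* Fix $i$. We choose slopes $p_i^j$ so that the lines $\ell_i^j(s)=w_i(u_i^j)+p_i^js$ satisfy

$$\ell_i^j(s_i^j)<\ell_i^k(s_i^j)\qquad(k\ne j). \tag{C.1}$$

To do so, list the indices in order of increasing level, and make consecutive lines cross at the midpoint of their two levels. The intercepts increase along the list and the crossings are at positive points, so the slopes decrease. This gives (C.1).

Choose a continuous $\kappa\ge0$ with support in $(0,s_*)$. Write $\kappa_r=\int t^r\kappa(t)\,dt$, and normalize so that $\kappa_2=1/n$. For sufficiently small $\nu_1,\dots,\nu_M>0$, the inequalities (C.1) also hold for the lines
$$L_i^j=\ell_i^j-\alpha_j\nu_j\kappa_1.$$
Put $y_i^j=w_i(u_i^j)+\alpha_j/n$ and $r_i^j=p_i^j-\alpha_j(\kappa_1+\nu_j\kappa_0)$. Then $\sum_iy_i^j=0$ by (4.2). For $s\ge s_*$,

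$$L_i^j(s)=y_i^j+r_i^js+\alpha_j\int_0^s(s-t)(t+\nu_j)\kappa(t)\,dt. \tag{C.2}$$

*Step 2: the dynamics below the restart.* The number $k_j=\psi_{\alpha_j}'(0)/\psi_{\alpha_j}(0)$ depends only on the values of $m$ to the left of $0$. Fix $d>0$ with $[-d,0]$ inside the state interval, and first take $m=K^2$ on $[-d,0]$.

On this interval, $\psi_{\alpha_j}$ is a combination of $e^{\omega_js}$ and $e^{-\omega_js}$, where $\omega_j=K\sqrt{\alpha_j}$. Both $\psi_{\alpha_j}$ and its derivative are positive at $-d$. Hence the coefficient of $e^{\omega_js}$ is positive, and $k_j\ge\omega_j\tanh(\omega_jd)$. Fix $K$ so large that the numbers $\nu_j:=1/k_j$ are small enough for Step 1.

The functions $\psi_{\alpha_j}^2$ are linearly independent on $(-d,0)$, since their leading exponents are distinct. We can therefore choose continuous functions $\eta_1,\dots,\eta_M$, supported in $(-d,0)$, for which the matrix $\big(\int\psi_{\alpha_j}^2\eta_l\,ds\big)_{j,l}$ is invertible.

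Replace $m$ by $m+\sum_l\theta_l\eta_l$. The vector $(k_j)$ is a $C^1$ function of $\theta$ near $0$. Integration of the Wronskian of the perturbed and unperturbed solutions over $[-d,0]$ gives
$$\frac{\partial k_j}{\partial\theta_l}\Big|_{\theta=0}=\frac{\alpha_j}{\psi_{\alpha_j}(0)^2}\int\psi_{\alpha_j}^2\eta_l\,ds.$$
By the inverse function theorem, every vector sufficiently near $(1/\nu_j)$ is attained by a continuous positive $m$ with $m(0)=K^2$.

*Step 3: the dynamics above the restart.* For small $\varepsilon>0$, define positive numbers by
$$c_1^j=\nu_j,\qquad c_{i+1}^j=c_i^j-\varepsilon y_i^j.$$
This is consistent around the cycle, because $\sum_iy_i^j=0$. In stage $i$, use Step 2 to arrange that $k_j=(1+\varepsilon r_i^j)/c_i^j$ for every $j$. On $[0,s^*]$, take
$$m(s)=\varepsilon\kappa(s)+\max\{\varepsilon^2,\,K^2(1-s/\varepsilon^2)\},$$
and join this continuously to the original function beyond $s^*$. Note that $\int_0^{s^*}|m-\varepsilon\kappa|\,ds=O(\varepsilon^2)$.

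The function $F=F_i^j=c_i^j\psi_{i,\alpha_j}-c_{i+1}^j$ has $F(0)=\varepsilon y_i^j$ and $F'(0)=1+\varepsilon r_i^j$. It therefore satisfies
$$F(s)=\varepsilon y_i^j+(1+\varepsilon r_i^j)s+\alpha_j\int_0^s(s-t)\big(F(t)+c_{i+1}^j\big)m(t)\,dt.$$
Gronwall's inequality gives $F(s)=s+O(\varepsilon)$ uniformly on $[0,s^*]$. Substitute this and $c_{i+1}^j=\nu_j+O(\varepsilon)$ into the integral. By (C.2),
$$F_i^j(s)=s+\varepsilon L_i^j(s)+O(\varepsilon^2),\qquad s_*\le s\le s^*.$$

For small $\varepsilon$, Step 1 now gives $F_i^j(s_i^j)<F_i^k(s_i^j)$ for all $i$ and all $k\ne j$. Lemma 4.1 supplies the payoffs. $\square$
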